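# Is a Substitution Worth Two Erasures in Genome Assembly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shomorony, Courtade and Tse proved that a genome can be assembled from one read per position, with at most $D$ adversarial erasures per read and per base, once the read length exceeds $k+DM$. Here $k$ is at least the noiseless critical length, and $M$ is the largest number of $D$-approximate copies of a $(k+1)$-mer. They also asserted that this length suffices for $t=D/2$ substitutions. We show that it does not. Any length above $k+t\max\{2M,3M-3\}$ suffices, while for every even $t$ and $M\ge 11$ the length $k+3t(M-7/2)$ can fail. In their spectrum error correction theorem, where $k$ is unrestricted, substitutions raise the worst-case overhead from linear in $M$ to $\Theta(tM^2)$ for large $M$. Finally, we construct genomes that can be assembled at an erasure rate close to $1/4$ but not, at the same read length, under one substitution per read and per base.

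## I. Introduction

A sequencer can report a base as unreliable, or it can report the wrong base. The first kind of error is easier to analyze, and coding theory offers a familiar way to pass to the second: a block code corrects $t$ substitutions exactly when it corrects $2t$ erasures. Can the same rule be used to decide how long the reads must be for genome assembly?

For error-free reads, the required length is governed by a critical value $\ell_{\rm crit}$ that depends on the interleaved repeats of the genome [3]–[5]. Shomorony, Courtade and Tse [1] extended this theory to an adversary who erases at most $D$ symbols of each read, and each base at most $D$ times. Given one read per position, they showed that a genome $\mathbf s$ is determined once the read length $L$ exceeds
$$\tilde\ell_{\rm crit}(\mathbf s,D)=\min_{k\ge \ell_{\rm crit}(\mathbf s)}\ k+D\cdot M_{\mathbf s}(D,k+1),\tag{1}$$
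where $M_{\mathbf s}$ counts approximate repeats. Their tool is a theorem that recovers the noiseless $(k+1)$-spectrum from noisy reads. They state without proof that both results remain true for $D/2$ substitutions [1, Secs. I and IV]. (A journal version appeared as [2]. We have not consulted it, and every statement we quote is from [1].)

In this paper we show that neither result extends in this way, and we determine what replaces them. The difficulty lies in the per-base constraint. A competing assembly may scatter the reads covering one base over many loci, and each of those loci has its own error budget. With $M=M_{\mathbf s}(2t,k+1)$, this has three consequences.

1. For assembly with $k\ge\ell_{\rm crit}$ and even $t$, the worst-case overhead $L-k$ is $3tM-O(t)$ rather than $2tM$.
2. For spectrum error correction with arbitrary $k$, the worst-case overhead is of order $tM^2$ for large $M$. The leading constant is $1/4$ when $t\ge M/2$.
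3. For individual genomes there is no fixed exchange rate. One substitution can defeat a read length at which almost $L/4$ erasures are harmless.

Earlier work on noisy reads considers random errors [6], [7], adversarial errors on a random genome [8], or sequences that are designed to be reconstructible [9]–[11]. These results do not address arbitrary repeat structure under the two constraints of [1], and we know of no earlier proof or refutation of its substitution claim. A phenomenon of a similar kind was found by Lenz et al. [12]: the classical equivalence of insertions and deletions fails for codes over unordered sets.

## II. Problem Setting

We identify the four bases with $\Sigma=\mathbb Z_4$. A genome $\mathbf s\in\Sigma^G$ is circular, has minimum period $G$, and is to be recovered up to rotation. The *window* $\mathbf s_i^\ell$ is $(s[i],\dots,s[i+\ell-1])$, and $d_H$ is Hamming distance.

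### A. Reads and Errors

The spectrum $\mathcal R_L(\mathbf s)$ is the multiset of the $G$ windows of length $L$. The assembler receives one noisy read of each window, without its position. In the *$t$-substitution model*, $t\ge1$, the noise is arbitrary subject to two constraints:

a) each read has at most $t$ wrong symbols;

b) each base is wrong in at most $t$ of the $L$ reads covering it.

The *$D$-erasure model* is the same with "erased" for "wrong" and $D$ for $t$.

### B. Consistency

As in [1], a sequence is *consistent* with a multiset of reads if it could have produced them under the model. We say that $\mathbf s$ *tolerates* $t$ substitutions (or $D$ erasures) at length $L$ if, for every admissible noise pattern, the only consistent sequences are rotations of $\mathbf s$.

Two sequences are *$(L,t)$-confusable* if both are consistent with one multiset of length-$L$ reads in the $t$-substitution model. Truncating the reads shows that they are then confusable at every smaller length.

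**Question 1.** How long must the reads be for $\mathbf s$ to tolerate $t$ substitutions, and how does this compare with $2t$ erasures?

## III. The Noiseless and Erasure Cases

We use the definitions of [1]. A *repeat* is a pair of equal windows that cannot be extended on either side. Two repeats starting at $a_1,a_2$ and $b_1,b_2$ are *interleaved* if $a_1<b_1\le a_2<b_2<a_1+G$. The length of such a pair is that of its shorter repeat, and $\ell_{\rm crit}(\mathbf s)$ is one more than the largest such length. Approximate repeats are counted by
$$M_{\mathbf s}(D,\ell)=\max_{\mathbf x\in\Sigma^\ell}\ \bigl|\{i\in\mathbb Z_G: d_H(\mathbf s_i^\ell,\mathbf x)\le D\}\bigr|.$$

**Theorem 1** ([3], [4]; [1, Thms. 1 and 3]).

(i) *If $k\ge\ell_{\rm crit}(\mathbf s)$, then $\mathcal R_{k+1}(\mathbf s)$ determines $\mathbf s$.*

(ii) *In the $D$-erasure model, if $L>k+D\cdot M_{\mathbf s}(D,k+1)$, every consistent sequence has the same $(k+1)$-spectrum as $\mathbf s$.*

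Together these give (1). We also need the observation from [1] that interleaved repeats include triple repeats.

**Lemma 1.** *No word of length $\ell_{\rm crit}(\mathbf s)$ occurs three times in $\mathbf s$.*

*Proof.* Extend three occurrences to the left until their preceding symbols are not all equal. One of these symbols differs from the other two. Number the occurrences cyclically so that it belongs to the second. The first and second occurrences, and the second and third, then extend on the right to interleaved repeats of length at least $\ell_{\rm crit}(\mathbf s)$, a contradiction. ∎

## IV. Main Results

We begin with a valid substitution version of Theorem 1. Let
$$\phi(M)=\max\{2M,\,3M-3\},\qquad \psi(M)=\max\{\phi(M),\,\lfloor (M+1)^2/4\rfloor\}.$$

**Theorem 2.** *Let $M=M_{\mathbf s}(2t,k+1)$.*

(i) *If $L>k+t\psi(M)$, every sequence that is $(L,t)$-confusable with $\mathbf s$ has the same $(k+1)$-spectrum as $\mathbf s$.*

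(ii) *If $k\ge\ell_{\rm crit}(\mathbf s)$ and $L>k+t\phi(M)$, then $\mathbf s$ tolerates $t$ substitutions at length $L$.*

**Corollary 1.** *The sequence $\mathbf s$ tolerates $t$ substitutions if $L>\tilde\ell_{\rm crit}(\mathbf s,3t)$, and also if $L\ge(6t+1)\ell_{\rm crit}(\mathbf s)+4t$.*

*Proof.* The first claim follows from $\phi(M)\le3M$ and $M_{\mathbf s}(2t,\cdot)\le M_{\mathbf s}(3t,\cdot)$. For the second, take $k+1=(6t+1)\ell_{\rm crit}(\mathbf s)$. Three windows within distance $2t$ of one word would agree on one of $6t+1$ blocks of length $\ell_{\rm crit}(\mathbf s)$. Lemma 1 therefore gives $M\le2$, so $\phi(M)\le4$. ∎

For $M\le3$ we have $\phi(M)=\psi(M)=2M$, so the claim of [1] is correct in that range. In general it is false, and the coefficient $3$ cannot be lowered.

**Theorem 3.**

(i) *Let $t$ be even, $M\ge11$ and $k=3t(M-2)$. There is a sequence $\mathbf s$ with $\ell_{\rm crit}(\mathbf s)\le k$ and $M_{\mathbf s}(2t,k+1)\le M$ that does not tolerate $t$ substitutions at length*
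$$L=k+3t\left(M-\tfrac72\right)+1\ >\ k+2tM\ \ge\ \tilde\ell_{\rm crit}(\mathbf s,2t).$$

(ii) *If $6\mid t$ and $D<5t/2$, there is a sequence $\mathbf s$ that does not tolerate $t$ substitutions at some length $L>\tilde\ell_{\rm crit}(\mathbf s,D)$.*

Thus formula (1) is valid for $D/3$ substitutions, but it fails in general for any fraction of $D$ above $2/5$. The quadratic term in $\psi$ is also necessary.

**Theorem 4.** *Let $t\ge1$, $m\ge8$ and $k=4tm^2$. There is a sequence $\mathbf s$, determined by its $(k+1)$-spectrum, such that:*

(i) *$M_{\mathbf s}(2t,k+1)\le5m+1$, and $M_{\mathbf s}(2t,k+1)\le4m+1$ if $t\ge2m$;*

(ii) *for $L=k+4tm(m-2)$, $\mathbf s$ is $(L,t)$-confusable with a sequence whose $(k+1)$-spectrum is different.*

With $M=4m+1$, the overhead in (ii) is $t(M-1)(M-9)/4$, against $t(M+1)^2/4$ in Theorem 2(i).

The sequences of Theorem 4 contain tandem arrays, in which exchanging adjacent copies changes nothing. This is why their $(k+1)$-spectra determine them although $\ell_{\rm crit}>k$. Such arrays are an exception to the converse half of [1, Thm. 1], which we do not use.

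So far we have compared substitutions with a sufficient condition for erasures. The last theorem compares the two models directly on one genome.

**Theorem 5.** *There is an absolute constant $C$ such that, for all integers $t\ge1$ and $g\ge C\log(2t)$, some sequence $\mathbf s$ with $G\le9(t+1)g^2$ and $\ell_{\rm crit}(\mathbf s)\le g$*

(i) *tolerates $D$ erasures at length $L$ whenever $D\le g/2$ and $g+2D<L\le G$, but*

(ii) *does not tolerate $t$ substitutions at length $(t+1)g-1$.*

For example, $t=1$ and $g=100$ are admissible. They give a genome of length 160,200 that, with reads of length 199, tolerates 49 erasures but not one substitution. For large $t$ and $g=4t$, length $8t+1$ suffices for $2t$ erasures, while $t$ substitutions require length above $4t^2$. By Corollary 1, the ratio of order $t$ between this length and $\ell_{\rm crit}$ is the largest possible.

## V. Spectrum Error Correction with Substitutions

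We prove Theorem 2. Like [1], we count the reads covering the copies of a $(k+1)$-mer. With substitutions the count is applied twice, to a word that gains copies and to a word that loses them.

Let $\hat{\mathbf s}$ be $(L,t)$-confusable with $\mathbf s$. Fix a common multiset of reads and an admissible placement of it on each sequence. Put $W=L-k$, so that $W>t\phi(M)$ in both parts of the theorem. For $\mathbf x\in\Sigma^{k+1}$, let $n(\mathbf x)$ and $\hat n(\mathbf x)$ be its numbers of occurrences in $\mathbf s$ and $\hat{\mathbf s}$. Let $\mathcal N(\mathbf x)$ be the set of words $\mathbf y\ne\mathbf x$ that occur in $\mathbf s$ and satisfy $d_H(\mathbf x,\mathbf y)\le2t$. Then
$$|\mathcal N(\mathbf x)|\le\sum_{\mathbf y\in\mathcal N(\mathbf x)}n(\mathbf y)\le M-n(\mathbf x).\tag{2}$$

A *piece* is a read together with $k+1$ consecutive positions in it. Let $F(\mathbf y,\mathbf x)$ count the pieces placed on an occurrence of $\mathbf y$ in $\mathbf s$ and on an occurrence of $\mathbf x$ in $\hat{\mathbf s}$. Every window carries $W$ pieces, so
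$$\sum_{\mathbf x}F(\mathbf y,\mathbf x)=Wn(\mathbf y),\qquad \sum_{\mathbf y}F(\mathbf y,\mathbf x)=W\hat n(\mathbf x).\tag{3}$$
By (a), $F(\mathbf y,\mathbf x)=0$ if $d_H(\mathbf x,\mathbf y)>2t$. For $\mathbf x\ne\mathbf y$, fix a coordinate where they differ. At that coordinate each counted piece is wrong about one of $n(\mathbf y)$ bases of $\mathbf s$ or one of $\hat n(\mathbf x)$ bases of $\hat{\mathbf s}$. By (b),
$$F(\mathbf y,\mathbf x)\le t\,\bigl(n(\mathbf y)+\hat n(\mathbf x)\bigr).\tag{4}$$

**Claim 1.** *For every $\mathbf x$, $\hat n(\mathbf x)\le\frac32n(\mathbf x)$.*

*Proof.* Suppose that $q=\hat n(\mathbf x)$ exceeds $p=n(\mathbf x)$. Since $F(\mathbf x,\mathbf x)\le Wp$, (2)–(4) give
$$W(q-p)\le t\sum_{\mathbf y\in\mathcal N(\mathbf x)}\bigl(n(\mathbf y)+q\bigr)\le t(q+1)(M-p).$$
If $p=0$, then $W\le2tM$, which is excluded. If $p\ge1$, then $W>3t(M-1)$ gives $3(q-p)<q+1$, that is, $2q\le3p$. ∎

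Now suppose that the spectra differ. Both have $G$ elements, so some $\mathbf y$ has $p=n(\mathbf y)>\hat n(\mathbf y)$. By Claim 1, every $\mathbf x\ne\mathbf y$ with $F(\mathbf y,\mathbf x)>0$ occurs in $\mathbf s$, and hence lies in $\mathcal N(\mathbf y)$. For $\mathbf x\in\mathcal N(\mathbf y)$, the claim also gives
$$\hat n(\mathbf x)-n(\mathbf x)\le\lfloor n(\mathbf x)/2\rfloor\le p\,(n(\mathbf x)-1),$$
so $p+\hat n(\mathbf x)\le(p+1)n(\mathbf x)$. Since $F(\mathbf y,\mathbf y)\le W(p-1)$, we obtain
$$W\le t\sum_{\mathbf x\in\mathcal N(\mathbf y)}\bigl(p+\hat n(\mathbf x)\bigr)\le t(p+1)(M-p).$$
The right side is at most $t\lfloor(M+1)^2/4\rfloor$, which proves (i). If $k\ge\ell_{\rm crit}(\mathbf s)$, Lemma 1 gives $p\in\{1,2\}$, so $W\le3t(M-1)$, a contradiction. The spectra therefore agree, and Theorem 1(i) proves (ii). ∎

## VI. Constructing Confusable Sequences

All our sequences have the form $\boldsymbol\beta+\boldsymbol\mu$ over $\mathbb Z_4$. The *backbone* $\boldsymbol\beta$ has a period $P$ dividing $G$, and the *overlay* $\boldsymbol\mu$ is explicit. The *phase* of a position is its residue modulo $P$, and a window has the phase of its first position. The backbone keeps different phases apart. It comes from a standard random argument, of the kind used for strings with distant substrings in [10], [11].

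**Lemma 2.** *Let $2\ell\le P$ and $0<\lambda\le1$, and suppose that $G^2\lambda^{-e}\left(\frac{1+3\lambda}4\right)^\ell<1$. For every overlay there is a backbone such that length-$\ell$ windows of $\boldsymbol\beta+\boldsymbol\mu$ with different phases are at distance greater than $e$.*

*Proof.* Choose $\boldsymbol\beta$ uniformly, and fix $i\not\equiv i'\pmod P$. The arcs $i+n\to i'+n$, $0\le n<\ell$, lie on the cycles of a nontrivial rotation of $\mathbb Z_P$. No such cycle fits within $P/2$ consecutive residues, so the arcs form disjoint paths. The differences $\beta[i+n]-\beta[i'+n]$ are therefore independent and uniform.

Hence the distance $X$ between the two windows is $\mathrm{Bin}(\ell,3/4)$, and $\Pr[X\le e]\le\lambda^{-e}\,\mathbb E\lambda^X$. A union bound over $i,i'$ completes the proof. ∎

### A. Links

Theorems 3 and 4 come from a finite device that disguises one copy of a word as a copy of another.

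Let $U\subseteq\{0,1\}^w$ have two distinguished words, its *terminals*, ordered as $(y,x)$. The *left list* contains $p$ copies of each terminal and one copy of every other word of $U$. The *right list* is obtained by replacing one copy of $y$ with $x$. A *round* is a bijection between the lists, together with a *message* in $\{0,1\}^w$ for each matched pair, within distance $t$ of both members.

We call $U$ a *$(w,b,p)$-link* if $w\le b$ and, for both orderings of the terminals, there are $b$ rounds in which every list item, at every coordinate, disagrees with at most $t$ of its $b$ messages.

Given a link and $r\ge2$, a *label* is a tuple $v=(v_0,\dots,v_{r-1})\in U^r$ with at most one nonterminal entry. A *corner* is a label with none. Let $V$ be the set of labels, with the Hamming distance of $\{0,1\}^{wr}$. Give corners weight $a(v)=p$ and other labels weight $a(v)=1$, and write $a(S)$ for the total weight of a set. Put
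$$k=rb,\qquad P=2k|V|,\qquad G=P\,(1+a(V)).$$

**Lemma 3.** *Suppose that $G<3^{k/2-2D}$. There are sequences $\mathbf s,\hat{\mathbf s}$ of minimum period $G$, with different $(k+1)$-spectra, such that:*

(i) *$M_{\mathbf s}(D,k+1)\le1+\max\{a(S):S\subseteq V,\ \operatorname{diam}S\le2D\}$;*

(ii) *$\mathcal R_{k+1}(\mathbf s)$ determines $\mathbf s$, and $\ell_{\rm crit}(\mathbf s)\le k$ if $p=1$;*

(iii) *$\mathbf s$ and $\hat{\mathbf s}$ are $(L,t)$-confusable for $L=k+(r-1)b-w+1$.*

We first derive the two theorems and then prove the lemma.

### B. Proof of Theorem 3

We claim that $U=\{0^w,1^w\}$ is a $(w,b,1)$-link whenever
$$t\le w\le2t,\qquad w\le b\le2w,\qquad b(w-t)\le tw.\tag{5}$$
The left list is $y,x$, and the right list has two copies of $x$. Match $y$ to the first copy in the first $w$ rounds, and to the second copy in the remaining $b-w\le w$ rounds. Match the left $x$ to the other copy, with message $x$.

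In round $n=0,\dots,b-1$, select the coordinates $n(w-t),\dots,(n+1)(w-t)-1$ modulo $w$. The message of $y$ agrees with $x$ there and with $y$ elsewhere. It is at distance $w-t\le t$ from $y$ and at distance $t$ from $x$.

Each coordinate is selected at most $\lceil b(w-t)/w\rceil\le t$ times, which bounds the disagreements with $y$. In any $w$ consecutive rounds a coordinate is unselected exactly $t$ times, which bounds the disagreements with each right copy. This proves the claim.

Here $V$ is an $r$-cube with edges of length $w$, and $G=2rb\,2^r(2^r+1)$. If $2D<3w$, a set of diameter at most $2D$ has diameter at most $2$ in the unit cube. By Kleitman's theorem [13], a subset of $\{0,1\}^r$ of diameter at most $2$ has at most $r+1$ points when $r\ge3$. Lemma 3 then gives $M_{\mathbf s}(D,k+1)\le r+2$.

For (i), take $w=3t/2$, $b=3t$, $D=2t$ and $r=M-2\ge9$. These satisfy (5) and $2D<3w$. The hypothesis of Lemma 3 becomes
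$$6tr\,2^r(2^r+1)<3^{t(3r-8)/2}.$$
It holds at $t=2$, $r=9$, where the left side is below $3\cdot10^7<3^{19}$. Increasing $r$ by one multiplies the left side by less than $8$ and the right side by at least $27$. Increasing $t$ by two multiplies them by at most $2$ and at least $3^{19}$, respectively. Lemma 3 thus applies, with $L-k=3t(M-7/2)+1$.

For (ii), take $w=5t/3$ and $b=5t/2$. Again (5) holds and $2D<3w$. For large $r$, the hypothesis of Lemma 3 holds because $k/2\ge7r$. Since $b>D$, for large $r$ we also have $L>k+D(r+2)\ge\tilde\ell_{\rm crit}(\mathbf s,D)$. ∎

### C. Proof of Theorem 4

Let $\alpha=t+1$ if $t\ge2m$, and $\alpha=t$ otherwise. Take disjoint blocks of coordinates $A_1,A_2$ of size $\alpha$, and $B_1,\dots,B_m,Z_1,Z_2,Z_3$ of size $2t$. Put
$$w=2\alpha+2tm+6t,\qquad b=4tm,\qquad p=2m,$$
so that $w\le b$. We identify binary words with their supports and write $+$ for disjoint union.

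The terminals are $\emptyset$ and $Z=Z_1+Z_2+Z_3$. The set $U$ consists of the words on the following paths, one for each $i\in\{1,2\}$ and $j\in\{1,\dots,m\}$:
$$\emptyset,\quad A_i,\quad A_i+B_j,\quad A_i+B_j+Z_1,\quad A_i+B_j+Z_1+Z_2,\quad A_i+B_j+Z,\quad A_i+Z,\quad Z.$$
Call the four words $A_i$ and $A_i+Z$ *hubs*, and the $8m$ words containing some $B_j$ *relays*.

*The rounds.* We use $t$ identical rounds for each triple $(i,j,h)$ with $h\in\{1,2\}$, giving $b$ rounds in all. Index the left copies of $y$, and $2m$ of the right copies of $x$, by the pairs $(j,h)$.

In a round of type $(i,j,h)$, traverse path $(i,j)$ from $y$ to $x$. Match the left copy of each word to the right copy of the next, using the copies $(j,h)$ at the two ends. The remaining items can be matched to identical words, with error-free messages. Consecutive words on the path differ on one block, and their message agrees with both outside that block.

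- On a block $B_j$ or $Z_c$, the message agrees with the left word on the $h$th half and with the right word on the other half.
- On a block $A_i$, the pair consists of a terminal and a hub. If $\alpha=t$, the message is the hub. If $\alpha=t+1$, assign distinct coordinates of $A_i$ to the $2m$ pairs $(j,h)$. The message is the hub with coordinate $(j,h)$ flipped.

Every message is within distance $t$ of both its words. Moreover, an item and a coordinate of disagreement determine the triple:

- a terminal copy determines $(j,h)$, and the coordinate determines $i$;
- a hub determines $i$, and the coordinate determines $(j,h)$;
- a relay determines $(i,j)$, and the coordinate determines $h$.

Each triple is used $t$ times, so $U$ is a $(w,b,p)$-link.

*Approximate repeats.* Take $r=m$ and $D=2t$. Call a label a hub or a relay according to its nonterminal entry, and let $S\subseteq V$ have diameter at most $4t$.

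Deleting $A_i$ from a hub label gives its underlying corner. Distinct corners differ in at least $6t$ coordinates of the $Z$ blocks. So all corners and hubs in $S$ have the same underlying corner, and $S$ contains at most one corner and at most $2m$ hubs.

Relays with their nonterminal entries in different places are at distance at least $2\alpha+4t$. Hence all relays in $S$ use the same place. They also agree in all other entries, since $|Z|=6t$. If they share one index $j$, there are at most $8\le m$ of them. Otherwise, any two with different indices already differ in $4t$ coordinates of the $B$ blocks, so all of them agree outside those blocks. Again there are at most $m$. Thus
$$a(S)\le2m+2m+m=5m.$$

Suppose that $\alpha=t+1$ and that $S$ contains a relay. A hub in $S$ must use the same place and the same $A_i$ as this relay, since otherwise their distance is at least $2\alpha+2t>4t$. There is then at most one hub. So for $\alpha=t+1$ we have $a(S)\le\max\{4m,3m+1\}=4m$.

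Finally, $|V|=2^m+m2^{m-1}(8m+4)\le5m^22^m$, and therefore
$$G\le4km|V|^2\le400\,t\,m^74^m<3^{t(2m^2-4)}=3^{k/2-2D}$$
for $m\ge8$. Lemma 3 applies, and $(r-1)b-w+1>4tm(m-2)$. ∎

### D. Proof of Lemma 3

*The sequences.* For $j\in\mathbb Z$, let $K_j$ be the interval $[jb-w,jb)$. These intervals are disjoint. The *pattern* of a label $v$ is the $k$-periodic binary word that equals $v_{j\bmod r}$ on each $K_j$ and $0$ elsewhere. On any $k$ consecutive positions, the patterns of $v$ and $v'$ are at distance $d_H(v,v')$.

The *segment* of $v$ consists of the first $a(v)P+2k$ symbols of its pattern, starting at position $0$, with the last symbol replaced by $2$. We call that symbol the *junction*. The last $2k$ positions of the segment are its *tail*, and the others are its *body*. Concatenating the segments in a fixed order gives an overlay $\boldsymbol\mu$ of length $G$.

Call a corner even or odd according to the number of its entries equal to a fixed terminal. Define $\hat{\boldsymbol\mu}$ like $\boldsymbol\mu$, but with weight $p+1$ on even corners and $p-1$ on odd corners. It also has length $G$.

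In both overlays, segment number $i=0,1,\dots$ starts at phase $2ki$, and its tail has the phases $[2ki,2k(i+1))$. This has three consequences.

1. At each phase there is exactly one tail position, and the number of body positions with label $v$ is the weight of $v$.
2. A window of length at most $2k$ starting in a body follows the pattern of its label. It depends only on that label and its phase.
3. A window of length at most $2k$ starting in a tail depends only on its phase, and is the same in both overlays.

Apply Lemma 2 to $\boldsymbol\mu$ with $\ell=k$, $e=2D$ and $\lambda=1/9$. Its hypothesis is exactly $G<3^{k/2-2D}$. Put $\mathbf s=\boldsymbol\beta+\boldsymbol\mu$ and $\hat{\mathbf s}=\boldsymbol\beta+\hat{\boldsymbol\mu}$.

Every $k$-window of $\hat{\mathbf s}$ occurs in $\mathbf s$ at the same phase, so in both sequences a $k$-window determines its phase. If it contains a junction, it starts in a tail and occurs only once. Both sequences therefore have minimum period $G$. If it contains no junction, it lies in one segment and determines the label of that segment. In particular, a body $(k+1)$-window of an odd corner occurs fewer times in $\hat{\mathbf s}$ than in $\mathbf s$, so the spectra differ.

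*Proof of (i).* Windows of length $k+1$ within distance $D$ of one word are pairwise within distance $2D$, so they have the same phase. At most one starts in a tail. The labels of the others form a set $S$ of diameter at most $2D$, and there are at most $a(S)$ such windows.

*Proof of (ii).* Consider the de Bruijn multigraph whose vertices are the $k$-mers of $\mathbf s$ and whose edges are $\mathcal R_{k+1}(\mathbf s)$. For each label, the junction-free windows form a directed cycle on $P$ vertices, with some identical edges repeated. These cycles are disjoint.

The windows containing a given junction form a path of single edges from one cycle to the next, and its interior vertices occur nowhere else. An Eulerian circuit thus enters and leaves each cycle once, and must use all of that cycle's edges in between. Every Eulerian circuit therefore spells $\mathbf s$.

Now let $p=1$. The two copies of a repeat of length at least $k$ lie in one segment and start $P$ apart. By maximality, they start at $z$ and $z+P$, where $z$ is the first position of the segment. There is only one such pair per segment, and pairs from different segments neither touch nor cross. Hence $\ell_{\rm crit}(\mathbf s)\le k$.

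*Proof of (iii).* We have $L=2k-b-w+1\le2k$. Reads starting in tails are left error-free and matched by phase.

Divide the body positions of each sequence into *batches* $[jb,(j+1)b)$. Every read starting in batch $j$ contains $K_{j+r}$, because $k\ge b+w$. It also lies within $[jb,\,jb+2k-w)$, so it avoids $K_j$ and $K_{j+2r}$. The read therefore sees entry $j\bmod r$ of its label only on $K_{j+r}$, which we call the *center* of the batch. Distinct batches of one sequence have disjoint centers.

Fix a residue $j$ modulo $P/b$, a multiple of $r$, and consider the batches with that residue. Fix terminals in all entries other than $j\bmod r$, and let that entry range over $U$. The two corners so obtained have opposite parity. Hence the batches of $\mathbf s$ with these labels form a left list of the link, and those of $\hat{\mathbf s}$ form the corresponding right list.

For each pair matched in round $n$, consider the length-$L$ windows at the $n$th positions of its two batches. They agree outside the centers. Define their common read by writing the message, plus the backbone, on the center. Do this for every choice of the fixed terminals. Each remaining label has a nonterminal entry in another place, and so has one batch with this residue in each sequence. Match those batches without errors.

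Doing this for all residues defines one multiset of reads with a placement on each sequence. Constraint (a) holds by the definition of a round. All errors on a base come from the single batch whose center contains it, so (b) holds by the definition of a link. ∎

**Remark.** The construction also applies to erasures. Take $U=\{0^D,1^D\}$, $w=b=D$ and $p=1$, and erase the whole message of $y$ in each round. For $D\ge3$ and large $M=r+2$, this gives an ambiguity at $L=k+D(M-4)+1$. So the coefficient $D$ in (1) cannot be lowered for erasures.

## VII. One Substitution Against Many Erasures

We prove Theorem 5. Let $P=4(t+1)g+1$ and $G=2gP\le9(t+1)g^2$. A *mark* is a nonzero symbol of an overlay, and its *type* is the pair (phase, symbol). The overlay $\boldsymbol\mu$ has the following marks:

- a *chain*: for $t+1\le j\le2P-t-1$, $\mu[jg]$ is $1$ if $j$ is even and $2$ if $j$ is odd;
- an *isolated mark* $\mu[0]=3$.

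Since $P$ is coprime to $2g$, all marks have different types.

Apply Lemma 2 with $\ell=2g$, $e=g$ and $\lambda=1/3$. Its hypothesis is $G^2(3/4)^g<1$, which holds for $g\ge C\log(2t)$, and also for $t=1$, $g=100$. In $\mathbf s=\boldsymbol\beta+\boldsymbol\mu$, windows of length $2g$ with different phases are at distance greater than $g$. Removing their last $g-2D$ symbols shows that, for $0\le D\le g/2$,
$$d_H\bigl(\mathbf s_i^{g+2D},\mathbf s_{i'}^{g+2D}\bigr)\le2D\quad\Longrightarrow\quad i\equiv i'\pmod P.\tag{6}$$

By (6), equal $g$-windows have the same phase. If they contain a mark, its type fixes their position. If not, they lie between $-(t+1)g$ and $(t+1)g$, where all phases are distinct. So no $g$-mer repeats, $\mathbf s$ has minimum period $G$, and $\ell_{\rm crit}(\mathbf s)\le g$.

*Proof of (i).* Let $\mathbf s'$ be consistent with erased reads of $\mathbf s$. Two reads placed consecutively on $\mathbf s'$ overlap in $L-1\ge g+2D$ positions, of which at most $2D$ are erased in one read or the other. By (6), their true phases are consecutive. After rotating $\mathbf s'$, every read is therefore placed at its true phase. Write $\mathbf s'=\boldsymbol\beta+\boldsymbol\mu'$, and subtract the backbone from the reads.

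Each mark of $\boldsymbol\mu$ or $\boldsymbol\mu'$ is visible in at least $L-D$ and at most $L$ reads. Since $2(L-D)>L$, each type that occurs in $\boldsymbol\mu$ occurs exactly once in $\boldsymbol\mu'$, and no other type occurs.

Two marks at distance $\delta\le g$, in either overlay, are covered by at least $L-\delta>2D$ common reads. One of these reads shows both, so the same two types occur at the same offset in the other overlay. The chain is thus intact in $\boldsymbol\mu'$, and a rotation by a multiple of $P$ puts it in its original position.

The isolated mark lies at a multiple of $P$ and has no other mark within distance $g$. Every nonzero multiple of $P$ lies within the span of the chain, so the mark is at $0$. Hence $\mathbf s'=\mathbf s$.

*Proof of (ii).* Let $L=(t+1)g-1$, and obtain $\hat{\mathbf s}$ by setting the isolated mark to $0$. Its letter counts differ from those of $\mathbf s$, so it is not a rotation of $\mathbf s$. For $0\le n<L$, define
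$$c_n=\begin{cases}n+1,&n+1<g,\\ g+\bigl((n+1)\bmod g\bigr),&n+1\ge g,\end{cases}\qquad z_n=c_nP-n.$$
Each value $1,\dots,2g-1$ is taken by at most $t$ of the $c_n$. The positions $z_n$ are distinct, and the length-$L$ windows starting there avoid position $0$.

Since $z_n\equiv1\pmod g$, the window at $z_n$ has marks only at the $t$ offsets $J=\{g-1,2g-1,\dots,tg-1\}$. The window at $-n$ has the same phase, and its only mark is the isolated one, at offset $n$.

Let the read at $-n$ be $\mathbf s_{z_n}^L$ with the symbol at offset $n$ replaced by $s[0]$. Leave all other reads error-free. Relative to $\mathbf s$, errors occur only at offsets in $J$, so (a) and (b) hold.

To place these reads on $\hat{\mathbf s}$, exchange the reads at $-n$ and $z_n$ for every $n$. The read now at $-n$ has errors only at offsets in $J$. These reads put at most $t$ errors on any base, all within distance $L$ of position $0$. The read now at $z_n$ has a single error, on the base $c_nP$. Each such base is at distance at least $P>L$ from $0$ and receives at most $t$ errors. The remaining reads avoid position $0$ and are correct. Thus $\hat{\mathbf s}$ is consistent with the reads. ∎

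## VIII. Concluding Remarks

Under a per-base error constraint, substitutions and erasures differ in how they interact with approximate repeats. Our examples are artificial, and those of Theorems 3 and 4 have length exponential in $M$. They show what a guarantee for all genomes must allow for.

For the five genomes in [1, Table I], the correction is small. Taking the heuristic values reported there as exact, four satisfy $\tilde\ell_{\rm crit}\le\ell_{\rm crit}+3D$. The minimizer in (1) then has $M\le3$, and Theorem 2 confirms those read lengths for $D/2$ substitutions. For *E. coli* K-12 the minimizer has $M\le4$, and Theorem 2 gives a bound of at most 2644 in place of 2544.

We have not decided whether the half-rate rule holds for $4\le M\le10$, nor whether the coefficient $3t$ is exact for odd $t$. The smallest constant $c$ for which $L>\tilde\ell_{\rm crit}(\mathbf s,\lceil ct\rceil)$ always suffices for $t$ substitutions lies between $5/2$ and $3$, and its value remains open.
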